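# Optimal aggregation of misspecified quantile models under arbitrary nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for quantile model averaging with missing outcomes usually rest on a consistent estimator of the response mechanism, a premise that the data cannot confirm. This paper determines what can be guaranteed with no model for the mechanism. We assume only that the missing rate given the covariates is at most $\epsilon<1$, and that $M$ fixed candidates have finite risks and differ by a bounded amount. We find the smallest possible leading constant of an oracle inequality for the check risk, for every level $\tau$ and every $\epsilon$. For the median it is $1/(1-\epsilon)$. It is attained by a sequentially weighted trimmed mean of the candidates. In the worst case, no average with covariate-free weights improves on the larger constant of complete-case selection. At the optimal constant, and for $\log M$ below a small multiple of $n$, the minimax remainder over all laws compatible with the data has order $(\log M/n)^\kappa$. Here $\kappa$ is $1/2$, $2/3$ or $1$ according as $\epsilon$ is below, at or above $2\min(\tau,1-\tau)$. With square-root remainders, we also treat an unknown $\epsilon$, a working mechanism that is wrong by a bounded factor, and two further families of losses.

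**Key words and phrases:** Missing not at random, Model averaging, Oracle inequality, Partial identification, Trimmed mean.

## 1. Introduction

Model averaging protects a prediction against a poor choice of model. For conditional quantiles, Shan and Yang (2009) obtained oracle inequalities by exponential weighting, while Lu and Su (2015) and Wang et al. (2023) proved asymptotic optimality of jackknife weights. Xiong, Deng, Zhang and Wang (to appear), hereafter XDZW, brought this theory to outcomes subject to nonresponse. They consider

$$Q_\tau(y|\boldsymbol x)=q_\tau(\boldsymbol u)+\boldsymbol\beta_\tau^\top\boldsymbol z,\qquad \boldsymbol x=(\boldsymbol u^\top,\boldsymbol z^\top)^\top,\tag{1.1}$$

and combine exponentially many candidates, all possibly wrong, by inverse probability weighting (IPW). Their optimality criterion is the ratio of the risk of the aggregate to that of the best candidate.

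One model must still be right in that theory. The mechanism $\pi(\boldsymbol x,y)=\Pr(r=1|\boldsymbol x,y)$, where $r$ indicates response, has to be estimated consistently. Xiong, Deng and Wang (2025) likewise need a correct logistic mechanism among their response models. But when $y$ is missing not at random, $\pi$ is not identified without untestable restrictions. XDZW leave the misspecified mechanism as an open problem. We ask for the best risk ratio that any procedure can guarantee when the mechanism is wrong or entirely unknown.

The closest work concerns decisions under partial identification. Manski (2007), Stoye (2007) and Dominitz and Manski (2017) study additive minimax regret with unrestricted missing outcomes, for treatment choice and for prediction under squared loss. Kallus and Zhou (2021) and Sahoo, Lei and Wager (2022) optimize a worst-case criterion over a sensitivity model. Without covariates, Auricchio and Zhang (2024) study approximation ratios of truthful median-type rules when some agents are unobserved. Our benchmark is the candidate that is best under the true, unidentified law, and nothing is assumed about how $y$ or $r$ depends on $\boldsymbol x$. To our knowledge, neither the optimal constant nor the optimal remainder was known for this problem.

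Under a bound on the conditional missing rate and on the spread of the candidates, the contributions are as follows. (i) We find the optimal constant and an explicit algorithm that attains it without estimating any response probability. (ii) We find the minimax order of the remainder, which has three regimes. (iii) We show that averaging with covariate-free weights cannot attain the constant. (iv) We adapt to an unknown missing rate, find the optimal constant for a calibrated mechanism that is wrong by a bounded factor, and show that $1/(1-\epsilon)$ is also optimal for randomized classification and bounded least squares.

Several tools are borrowed. Splitting the check loss into binary problems is standard (Ehm et al. (2016)). Weighting constraints and answering their average comes from approachability (Blackwell (1956); Lee et al. (2022)). Clipped linear prediction rules and leading constants above one occur in fully observed expert problems (Cesa-Bianchi et al. (1997); Vovk (1998)). Our update is a variant of the second-order update of Cesa-Bianchi, Mansour and Stoltz (2007). Trimmed means of forecasts have long been used on empirical grounds (Stock and Watson (2004)).

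Section 2 presents the algorithm and the main theorems. Section 3 gives the results under (iv), and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and main results

We observe $n$ independent copies of $(\boldsymbol x,r,ry)$, where $(\boldsymbol x,r,y)$ has law $P$. The candidates $f_1,\dots,f_M$ are fixed functions of $\boldsymbol x$. If they were fitted on an independent sample, all statements are conditional on that sample. With $\rho_\tau(v)=v\{\tau-I(v\le0)\}$, the prediction risk is

$$R_P(f)=E_P\,\rho_\tau\{y-f(\boldsymbol x)\}.$$

It counts respondents and nonrespondents alike. We take $0<\tau\le1/2$ throughout; changing the signs of $y$ and the candidates covers $\tau>1/2$. Write $\bar\tau=1-\tau$ and $\sigma=\tau\bar\tau$.

### 2.1 Risk under an unrestricted mechanism

Two conditions are used.

(C.1) $\Pr(r=0|\boldsymbol x)\le\epsilon$ almost surely, where $0<\epsilon<1$.

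(C.2) The interval $\mathcal J(\boldsymbol x)=[\min_jf_j(\boldsymbol x),\max_jf_j(\boldsymbol x)]$ has length at most $B$, and $E|y-f_1(\boldsymbol x)|<\infty$.

Condition (C.1) involves only observable variables. It lets $\pi$ depend on $y$ in any way, and even vanish on part of the support. The bound in (C.2) is implied by condition (C.8) of XDZW. No density or exponential moment is required.

Write $P'\sim P$ if $P'$ satisfies (C.2) and gives the observed data the same law as $P$. Such laws cannot be told apart, so for $C\ge1$ we measure a predictor by

$$D_C(f;P)=\sup_{P'\sim P}\Big\{R_{P'}(f)-C\min_jR_{P'}(f_j)\Big\}.$$

Since $\rho_\tau(y-f)\le\rho_\tau(y-f_j)+\rho_\tau(f_j-f)$, the worst value of a missing outcome in a comparison with $f_j$ is $f_j(\boldsymbol x)$ itself. Hence

$$D_C(f;P)=\max_jE\big[r\{\rho_\tau(y-f)-C\rho_\tau(y-f_j)\}+(1-r)\rho_\tau(f_j-f)\big].\tag{2.1}$$

The optimal constant will be

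$$C_\tau(\epsilon)=\begin{cases}\dfrac{4\tau(1-\tau)}{4\tau(1-\tau)-\epsilon},&\epsilon\le2\tau,\\[2ex]\dfrac{(1-\tau)\epsilon}{\tau(1-\epsilon)},&\epsilon\ge2\tau.\end{cases}\tag{2.2}$$

It increases continuously from $1$ to $\infty$ on $[0,1)$, and $C_{1/2}(\epsilon)=1/(1-\epsilon)$.

### 2.2 Trimmed aggregation

Let $C=C_\tau(\epsilon)$ and define

$$\ell(h,F)=\tau h(1-F)+\bar\tau(1-h)F,\qquad g(h,v,F)=\ell(h,F)-C\ell(v,F).$$

At a given threshold, $\ell(h,F)$ is the loss from placing mass $h$ below the threshold when $y$ falls below it with probability $F$.

**Algorithm 1: Trimmed aggregation**

*Input:* the data, $\epsilon$, $B$, positive prior weights $\omega_j$ summing to one, $0<\lambda\le1/(4C)$ and $0\le\gamma\le(C-1)\bar\tau$.

Set $\Omega_{1j}=\omega_j$ and $\alpha=\{(C-1)\bar\tau-\gamma\}/C$. For $i=1,\dots,n$:

1. *Trim the candidates.* With $v_j(t|\boldsymbol x)=I\{f_j(\boldsymbol x)\le t\}$, put
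$$\theta_i(t|\boldsymbol x)=\sum_j\Omega_{ij}v_j(t|\boldsymbol x),\qquad h_i=\min\{1,\max\{0,C(\theta_i-\alpha)\}\}.$$
Let $\tilde f_i(\boldsymbol x)$ be the mean of the distribution function $h_i(\cdot|\boldsymbol x)$.

2. *Score the candidates.* Evaluate $h_i$ and $v_j$ at $(t|\boldsymbol x_i)$. Let $m_i(t)=\epsilon$ if $h_i<1$, and $m_i(t)=1-r_i$ if $h_i=1$. Put
$$s_{ij}=B^{-1}\int_{\mathcal J(\boldsymbol x_i)}g\big(h_i,\,v_j,\,r_iI(y_i\le t)+v_jm_i(t)\big)\,dt.$$

3. *Update.* Take $\Omega_{i+1,j}\propto\Omega_{ij}/(1-\lambda s_{ij})$.

*Output:* $\hat f=n^{-1}\sum_{i=1}^n\tilde f_i$.

Step 1 discards the lowest fraction $\alpha$ of the weighted predictions and averages the next fraction $1/C$. For the median with $\gamma=0$, it removes $\epsilon/2$ from each tail. Step 2 fills in the missing mass in the way most favourable to the candidate being scored. After sorting, all the integrals are cumulative sums, so one update costs $O(M\log M)$ operations.

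### 2.3 Oracle inequality and minimax optimality

Let $\gamma_0=(C-1)\tau(1-2\tau)/(2C)$, which is positive whenever $\epsilon\ge2\tau$.

**Theorem 1.** *Assume (C.1)–(C.2), let $C=C_\tau(\epsilon)$, and use one of the following settings:*

*(a) $\gamma=0$, with $c_\lambda=8C^2\lambda$;*

*(b) $\epsilon=2\tau$ and $\gamma=4C^2\lambda\le\gamma_0$, with $c_\lambda=8C^4\lambda^2$;*

*(c) $\epsilon>2\tau$ and $\gamma=4C^2\lambda\le\min(\gamma_0,\epsilon-2\tau)$, with $c_\lambda=0$.*

*Then, with probability at least $1-\delta$, simultaneously for all $P'\sim P$,*

$$R_{P'}(\hat f)\le\min_j\left\{C\,R_{P'}(f_j)+\frac{2B\log\{1/(\omega_j\delta)\}}{\lambda n}\right\}+Bc_\lambda.\tag{2.3}$$

*For uniform prior weights, $E\,D_C(\hat f;P)\le B\{c_\lambda+2\log M/(\lambda n)\}$.*

For example, if $\log M\le n/4$, setting (a) with $\lambda=(\log M/n)^{1/2}/(2C)$ gives for the median

$$E|y-\hat f(\boldsymbol x)|\le\frac1{1-\epsilon}\left\{\min_jE|y-f_j(\boldsymbol x)|+16B\sqrt{\frac{\log M}{n}}\right\},$$

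whatever the nonrespondents would have answered.

To state the converse, define the minimax remainder

$$\mathcal R(n,M)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_P\ E_P\,D_{C_\tau(\epsilon)}(\hat f;P).$$

The suprema range over covariate spaces, candidates and laws satisfying (C.1)–(C.2). The infimum ranges over all estimators.

**Theorem 2.** *(i) There are two constant candidates and two laws satisfying (C.1)–(C.2) such that, for every $0\le C'<C_\tau(\epsilon)$, every $n$ and every estimator, one of the two laws has*

$$E\,R_P(\hat f)-C'\min_jR_P(f_j)\ge B\sigma\{1-C'/C_\tau(\epsilon)\}.$$

*(ii) There are positive $c_0,c_1,c_2$, depending only on $(\tau,\epsilon)$, such that for $M\ge2$ and $\log M\le c_0n$,*

$$c_1B\Big(\frac{\log M}n\Big)^\kappa\le\mathcal R(n,M)\le c_2B\Big(\frac{\log M}n\Big)^\kappa,\qquad\kappa=\begin{cases}1/2,&\epsilon<2\tau,\\2/3,&\epsilon=2\tau,\\1,&\epsilon>2\tau.\end{cases}$$

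*Algorithm 1 attains the upper bound.*

*(iii) If in addition $M\ge n^2$ or $\epsilon>2\tau$, the lower bound in (ii) holds even when the supremum over $P'\sim P$ is replaced by its value at $P'=P$.*

**Remark 1.** The exponents reflect the least favourable law of the respondents. For $\epsilon<2\tau$ it has two atoms, whose masses must be learned from noisy data. For $\epsilon\ge2\tau$ it is a point mass, and noisier laws leave slack in the leading term. Thus the rate $\log M/n$ requires no margin or density condition.

**Remark 2.** Adding small independent normal noise to $y$ in both laws of part (i) keeps them indistinguishable and barely changes any risk. The constant is therefore also optimal among outcomes with smooth densities.

Candidates fitted on respondents are themselves biased. One can avoid fitting $\boldsymbol\beta_\tau$ and compete with all sparse versions of (1.1).

**Corollary 1.** *Assume (C.1), $E|y|<\infty$ and $\boldsymbol z\in[-1,1]^p$. Let $q^{(1)},\dots,q^{(K)}$ be fixed functions bounded by $A$. Let $\mathcal F$ contain all $q^{(k)}(\boldsymbol u)+\boldsymbol\beta^\top\boldsymbol z$ with $\|\boldsymbol\beta\|_1\le A$ and at most $s_0\ge1$ nonzero coefficients. If $\eta=\{\log K+s_0\log(3s_0pn)\}/n\le c_0$, then Algorithm 1 on a finite grid in $\mathcal F$ satisfies*

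$$E\,R_P(\hat f)\le C_\tau(\epsilon)\inf_{f\in\mathcal F}R_P(f)+O(A\eta^\kappa),$$

*where the implied constant depends only on $(\tau,\epsilon)$.*

No screening condition is needed, although the size of the grid is exponential in $s_0$.

### 2.4 The limit of weighted averaging

The averaging procedures cited in Section 1 return $\sum_j\hat\omega_jf_j$, with weights that depend on the data but not on the point of prediction. Their limit is

$$C^{\rm av}_\tau(\epsilon)=1+\frac{\epsilon}{\tau(1-\epsilon)}.$$

**Theorem 3.** *(i) Under (C.1)–(C.2), the candidate $f_{\hat\jmath}$ with the smallest complete-case check loss satisfies*

$$E\,D_{C^{\rm av}_\tau(\epsilon)}(f_{\hat\jmath};P)\le B(1-\epsilon)^{-1}(2\log M/n)^{1/2}.$$

*(ii) For each $M\ge2$ there are $M$ candidates and $M$ laws satisfying (C.1)–(C.2) with the following property. For every $n$ and all real data-dependent weights, one of the laws has $\min_jR_P(f_j)>0$ and*

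$$E\,R_P\Big(\sum_j\hat\omega_jf_j\Big)\ge\Big\{C^{\rm av}_\tau(\epsilon)-\frac2{\tau(1-\epsilon)M}\Big\}\min_jR_P(f_j).$$

*(iii) Take the candidates $0$ and $B$, with no covariates. Suppose that an estimator, of any form, satisfies $\limsup_nE\,R_P(\hat f)\le\min_jR_P(f_j)$ whenever (C.1)–(C.2) hold and $r$ is independent of $y$. Then for each $C'<C_\tau^{\rm av}(\epsilon)$, some law satisfying (C.1)–(C.2) has $\liminf_nE\,R_P(\hat f)>C'\min_jR_P(f_j)$.*

By (i) and (ii), no choice of weights has a better worst-case constant than dropping the nonrespondents and selecting one model. By (iii), insisting on a ratio of one under ignorable nonresponse leads to the same limit.

The limit is always suboptimal. If $\epsilon\le2\tau$, then $C^{\rm av}_\tau-1\ge2(C_\tau-1)$, because $4\sigma-\epsilon-2\tau(1-\epsilon)=(1-2\tau)(2\tau-\epsilon)$. If $\epsilon\ge2\tau$, then $C^{\rm av}_\tau-C_\tau=1/(1-\epsilon)$.

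Table 1: Optimal constants and remainder exponents.

| $(\tau,\epsilon)$ | (0.5, 0.3) | (0.25, 0.25) | (0.05, 0.05) | (0.05, 0.1) | (0.05, 0.3) |
|---|---|---|---|---|---|
| $C^{\rm av}_\tau(\epsilon)$ | 1.86 | 2.33 | 2.05 | 3.22 | 9.57 |
| $C_\tau(\epsilon)$ | 1.43 | 1.50 | 1.36 | 2.11 | 8.14 |
| $\kappa$ | 1/2 | 1/2 | 1/2 | 2/3 | 1 |

## 3. Adaptation and robustness

In this section the prior weights are uniform and $\eta_\delta=n^{-1}\log(M/\delta)$.

### 3.1 An unknown missing rate

Let $\epsilon_P=\operatorname{ess\,sup}\Pr(r=0|\boldsymbol x)$, and set $C_\tau(1)=\infty$. We do not need to estimate $\epsilon_P$, because (2.1) is observable and can be checked on held-out data.

**Algorithm 2: Certified aggregation**

*Input:* $2n$ observations, $B$ and $\delta$. Put $\eta=n^{-1}\log(4Mn^2/\delta)$.

1. Replace each observed outcome by its projection onto $\mathcal J(\boldsymbol x)$.
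2. For $k=1,\dots,n^2$, let $C_k=1+k/n$. Compute $\hat f_k$ by Algorithm 1 on the first half, with $\epsilon=C_\tau^{-1}(C_k)$, $\gamma=0$ and $\lambda=\sqrt\eta/(2C_k)$.
3. Let $\hat D_k$ be (2.1) for $(\hat f_k,C_k)$, with the expectation replaced by the average over the second half.

*Output:* $(\hat f,\hat C)=(\hat f_k,C_k)$ for the least $k$ with $\hat D_k\le10C_kB\sqrt\eta$.

**Theorem 4.** *Assume (C.2) and $\eta\le1/4$. With probability at least $1-\delta$,*

$$\hat C\le C_\tau(\epsilon_P)+n^{-1}\qquad\text{and}\qquad D_{\hat C}(\hat f;P)\le12\hat CB\sqrt\eta.$$

Thus $\hat C$ is a reportable bound that is valid for every mechanism compatible with the data.

### 3.2 A misspecified mechanism

Partial knowledge of the mechanism lowers the constant. Let $w(\boldsymbol x,y)\in[0,\bar w]$ be a fixed working weight, with $\bar w\ge1$, and put

$$F(t|\boldsymbol x)=\Pr(y\le t|\boldsymbol x),\qquad G(t|\boldsymbol x)=E\{rwI(y\le t)|\boldsymbol x\}.$$

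We express the knowledge as a band $L(\boldsymbol x,G)\le F\le U(\boldsymbol x,G)$, and define

$$C(\boldsymbol x)=\frac\sigma{\sigma-\Xi(\boldsymbol x)},\qquad\Xi(\boldsymbol x)=\sup_{G\in[0,1]:\,L<\tau<U}\frac{(U-\tau)(\tau-L)}{U-L},\tag{3.1}$$

where an empty supremum is zero.

(C.3) $L$ and $U$ are known and measurable, with $0\le L\le U\le1$. As functions of $G\in[0,1]$, $L$ is convex, $U$ is concave, and both are $\Lambda$-Lipschitz for some $\Lambda\ge1$. Also $C(\boldsymbol x)\le\bar C<\infty$.

The band is allowed to be wrong. Its violation is measured by

$$\zeta(\boldsymbol x)=\sup_t\inf_{G'\in[0,1]}\Big\{|G(t|\boldsymbol x)-G'|+\operatorname{dist}\big(F(t|\boldsymbol x),[L(\boldsymbol x,G'),U(\boldsymbol x,G')]\big)\Big\}.$$

**Theorem 5.** *Assume (C.2)–(C.3) and $\eta_\delta\le1/4$. There is an estimator such that, with probability at least $1-\delta$,*

$$R_P(\hat f)\le\min_jE\big[C(\boldsymbol x)\rho_\tau\{y-f_j(\boldsymbol x)\}\big]+\bar C\Lambda B\big\{8\bar w\sqrt{\eta_\delta}+E\zeta(\boldsymbol x)\big\}.$$

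**Corollary 2.** *Theorem 5 applies in the following cases. In (ii) and (iii), $\hat\pi\ge1/\bar w$ is a fixed working mechanism.*

*(i) (Varying missing rate.) For any fixed function $\epsilon(\boldsymbol x)\ge0$ bounded away from one, it applies with $\Lambda=\bar w=1$, $C(\boldsymbol x)=C_\tau\{\epsilon(\boldsymbol x)\}$ and $\zeta\le\{\Pr(r=0|\boldsymbol x)-\epsilon(\boldsymbol x)\}_+$.*

*(ii) (Nearly correct mechanism.) It applies with $\Lambda=C(\boldsymbol x)=1$ and $E\zeta\le E|\pi/\hat\pi-1|$.*

*(iii) (Wrong mechanism.) Suppose that $a\le\hat\pi/\pi\le b$ for known $0<a<1<b$. It applies with $\Lambda=b$, $\zeta\le(1+b)|E(r/\hat\pi|\boldsymbol x)-1|$, and the constant $C_{a,b}$ given by (3.1) for*

$$L=\max\{aG,\,1-b(1-G)\},\qquad U=\min\{bG,\,1-a(1-G)\}.$$

*No smaller constant holds with a vanishing remainder for all such $\hat\pi$ and $P$, even when $E(r/\hat\pi|\boldsymbol x)=1$. For the median, $C_{a,b}=1/\max(a,2-b)$.*

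The calibration $E(r/\hat\pi|\boldsymbol x)=1$ concerns only the observed law. It is a conditional version of the unbiased constraint of XDZW. In particular, if a calibrated mechanism is wrong by a factor of at most $\Gamma$ in either direction, the optimal constant for the median is exactly $\Gamma$.

### 3.3 Other losses

For a metric $d$ and probability measures $\mu,\nu$, write $d(\mu,\nu)=\iint d(y,y')\,\mu(dy)\,\nu(dy')$. The metric has *negative type* if $d(\mu,\mu)+d(\nu,\nu)\le2d(\mu,\nu)$ for all $\mu,\nu$. Examples are the multiclass 0–1 loss and the Hamming and Euclidean distances.

**Theorem 6.** *Assume (C.1) and $\eta_\delta\le1/4$. Consider either*

*(a) the loss $d$ on a finite metric space of negative type and diameter one, with randomized predictions allowed; or*

*(b) the squared loss, with outcomes and candidates in $[0,1]$.*

*There is an estimator whose risk satisfies, with probability at least $1-\delta$,*

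$$R_P(\hat f)\le\frac{\min_jR_P(f_j)}{1-\epsilon}+\frac{4\sqrt{\eta_\delta}}{\min(\epsilon,1-\epsilon)}.$$

*In neither case can $1/(1-\epsilon)$ be reduced while keeping a vanishing remainder.*

## 4. Conclusion

Quantile models can be combined with a sharp guarantee even when nothing is known about why outcomes are missing. The unavoidable factor is (2.2). It is reached by trimming the candidates at each prediction point, and is out of reach for covariate-free weights.

Three limits should be kept in mind. First, the constants multiply the whole prediction risk, as in the criterion of XDZW, and they are worst-case values. A fixed lower bound on the conditional density may permit smaller ones. Second, when $\epsilon\le2\tau$ and $M<n^2$, the remainder is shown to be optimal only for guarantees that cover all compatible laws at once. Third, we do not claim that the remainders in Section 3 are optimal.

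## Appendix: Lemmas and proofs

### A.1 Preliminaries

Put $T(\theta)=\bar\tau+C(\theta-\bar\tau)$. Since $\ell(h,F)=\sigma+(h-\bar\tau)(\tau-F)$, for any constant $C$ we have

$$g(h,v,F)=\{T(v)-h\}(F-\tau)-(C-1)\sigma,\tag{A.1}$$

$$\theta g(h,1,G+e)+(1-\theta)g(h,0,G)=\{T(\theta)-h\}(G+e\theta-\tau)+Ce\theta(1-\theta)-(C-1)\sigma.\tag{A.2}$$

Let $C\ge1$ and $h\in[0,1]$. Then $T(0)\le0$, $T(1)\ge1$ and $T(1)-T(0)=C$. So $g(h,1,\cdot)$ is nondecreasing, $g(h,0,\cdot)$ is nonincreasing, and both slopes are at most $C$ in absolute value. For $v\in\{0,1\}$ we have $|g|\le C$ when $F\in[0,1]$, and hence $|g|\le2C$ when $F\in[0,2]$.

Fix $\boldsymbol x$. Let $h(t)\in[0,1]$ be measurable, equal to $0$ to the left of $\mathcal J(\boldsymbol x)$ and to $1$ to its right. Put $f=\max_jf_j-\int_{\mathcal J}h\,dt$, which is the mean of $h$ when $h$ is a distribution function. Then

$$y-f=\int\{h(t)-I(y\le t)\}\,dt,\qquad\rho_\tau\{h-I(y\le t)\}=\ell\{h,I(y\le t)\}.$$

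Sublinearity of $\rho_\tau$ gives $\rho_\tau(y-f)\le\int\ell\{h,I(y\le t)\}dt$, with equality for $h=v_j$ and $f=f_j$. Outside $\mathcal J$ we have $h=v_j$, so $g\le0$ there. Therefore

$$E\{\rho_\tau(y-f)-C\rho_\tau(y-f_j)\,|\,\boldsymbol x\}\le\int_{\mathcal J(\boldsymbol x)}g\{h,v_j,F(t|\boldsymbol x)\}\,dt.\tag{A.3}$$

Let $E_{i-1}$ denote expectation given the first $i-1$ observations.

**Lemma 1.** *Let $s_{ij}$ be adapted scores with $|\lambda s_{ij}|\le1/2$, and update the weights as in Step 3. Suppose that $\sum_j\Omega_{ij}E_{i-1}(s_{ij}+2\lambda s_{ij}^2)\le c$ for all $i$. Then there is a random variable $S$ with $Ee^S\le1$ such that, for all $j$,*

$$\frac1n\sum_iE_{i-1}s_{ij}\le c+\frac{2\{\log(1/\omega_j)+S\}}{\lambda n}.$$

*In particular, $ES\le0$ and $\Pr\{S>\log(1/\delta)\}\le\delta$.*

*Proof.* Let $Z_j=\prod_i(1-\lambda s_{ij})^{-1}$ and $N_j=Z_j^{-1}\exp(\lambda\sum_iE_{i-1}s_{ij})$. Put $Z=\sum_j\omega_jZ_j$ and $N=\sum_j\omega_jN_j$.

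For $a\le1/2$ we have $(1-a)^{-1}\le1+a+2a^2$, so successive conditioning gives $EZ\le e^{n\lambda c}$. Likewise, $(1-a)e^a\le1$ gives $EN\le1$. By the Cauchy–Schwarz inequality, $S=\frac12\log(ZNe^{-n\lambda c})$ satisfies $Ee^S\le1$. Finally, $\exp(\lambda\sum_iE_{i-1}s_{ij})=Z_jN_j\le ZN/\omega_j^2$. ∎

We record one special case. Suppose that the prior is uniform, $|s_{ij}|\le\bar s$, $\sum_j\Omega_{ij}E_{i-1}s_{ij}\le0$ and $\eta_\delta\le1/4$. Taking $\lambda=\sqrt{\eta_\delta}/\bar s$ gives, with probability at least $1-\delta$,

$$\max_jn^{-1}\sum_iE_{i-1}s_{ij}\le4\bar s\sqrt{\eta_\delta}.\tag{A.4}$$

### A.2 Proof of Theorem 1

Fix the past, the covariate $\boldsymbol x$ and the threshold $t$. Write $\theta$ and $h$ for the quantities in Step 1, so that $h$ is $T(\theta)+\gamma$ clipped to $[0,1]$. For $v\in\{0,1\}$, let $\hat g_v$ be the integrand in Step 2. Taking expectations over $(r,ry)$ given $\boldsymbol x$, put

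$$\Phi=\theta E\hat g_1+(1-\theta)E\hat g_0,\qquad V=\theta E\hat g_1^2+(1-\theta)E\hat g_0^2.$$

**Lemma 2.** *In each setting of Theorem 1, $\Phi+2\lambda V\le c_\lambda$.*

*Proof.* Let $G=\Pr(r=1,y\le t|\boldsymbol x)$, $\bar G=\Pr(r=1,y>t|\boldsymbol x)$ and $\theta_*=\min(1/2,\tau/\epsilon)$. Definition (2.2) is equivalent to

$$(C-1)\sigma=C\epsilon\theta_*(1-\theta_*).\tag{A.5}$$

We also have $C\ge\bar\tau\epsilon/\{\tau(1-\epsilon)\}$. This is an equality for $\epsilon\ge2\tau$, and otherwise reduces to $(2\tau-\epsilon)^2\ge0$. Consequently,

$$g(0,1,\epsilon)=\bar\tau\epsilon-C\tau(1-\epsilon)\le0,\qquad\mu_0:=-g(1,0,1-\epsilon)=C\bar\tau(1-\epsilon)-\tau\epsilon\ge0.$$

Note also that $g(0,0,0)=g(1,1,1)=0$.

If $h=0$, then $T(\theta)\le-\gamma$, and (A.1) gives

$$\Phi=\theta g(0,1,\epsilon)+T(\theta)G\le-\gamma G.\tag{A.6}$$

If $0<h<1$, then (A.2) and (A.5) give

$$\Phi=-\gamma(G+\epsilon\theta-\tau)+C\epsilon\{\theta(1-\theta)-\theta_*(1-\theta_*)\}.\tag{A.7}$$

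If $h=1$, then $T(\theta)\ge1-\gamma$ and $\Phi=\theta g(1,1,1-\bar G)+(1-\theta)g(1,0,G)$. By (C.1), $G\ge1-\epsilon-\bar G$, so

$$\Phi\le-(1-\theta)\mu_0-\{T(\theta)-1\}\bar G.\tag{A.8}$$

When $\epsilon\ge2\tau$, we have $\tau=\epsilon\theta_*$ and $T(\theta)=C(\theta-1+\theta_*)$. Then (A.7) equals $-\gamma G-\epsilon(\theta-\theta_*)h$. Together with (A.6), this shows that for $\epsilon\ge2\tau$ and $h<1$,

$$\Phi\le-\gamma G-h\{\epsilon-2\tau+\epsilon(h-\gamma)/C\}.\tag{A.9}$$

*Setting (a).* With $\gamma=0$, the bounds (A.6), (A.8) and (A.9) are nonpositive. So is (A.7) when $\epsilon\le2\tau$, since then $\theta_*=1/2$. Thus $\Phi\le0$. As $V\le4C^2$, the claim follows.

*Settings (b) and (c), with $h<1$.* Here $2\lambda=\gamma/(2C^2)$ and $\gamma\le\epsilon/2$. Since $g(0,v,\epsilon v)=0$ for both values of $v$,

$$\hat g_v=h(\tau-\epsilon v)+\{T(v)-h\}\,rI(y\le t).$$

Hence $V\le2h^2+2C^2G$, and (A.9) yields

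$$\Phi+2\lambda V\le-h(\epsilon-2\tau)+(\epsilon/C)(\gamma h-h^2/2).$$

This is at most $\gamma^2/2=8C^4\lambda^2$. It is nonpositive if $\gamma\le\epsilon-2\tau$.

*Settings (b) and (c), with $h=1$.* Now $\hat g_1=-(C-1)\tau\,rI(y>t)$ and $|\hat g_0|\le C$, so $V\le C^2(\bar G+1-\theta)$. By (A.8), it suffices to show that

$$(1-\theta)\mu_0+\{T(\theta)-1\}\bar G\ge(\gamma/2)(\bar G+1-\theta).$$

Put $\nu_0=(C-1)\tau/(2C)$. Then $T(\theta)-1=2C\nu_0-C(1-\theta)$ and $\gamma\le\nu_0(1-2\tau)$. Moreover, $\mu_0=\epsilon(1-2\tau)/\tau\ge2(1-2\tau)$.

If $1-\theta\le\nu_0$, then $T(\theta)-1\ge\gamma$ and $\mu_0\ge\gamma$, which suffices. Otherwise $(1-\theta)\mu_0\ge2\gamma$, while $\{T(\theta)-1\}\bar G\ge-\gamma$. The left side is then at least $\gamma$, and the right side is at most $\gamma$. ∎

We now prove the theorem. We have $|s_{ij}|\le2C$, and $s_{ij}^2\le B^{-1}\int_{\mathcal J}\hat g_{v_j}^2dt$ by the Cauchy–Schwarz inequality. Integrating Lemma 2 over $t$ and $\boldsymbol x$ verifies the hypothesis of Lemma 1 with $c=c_\lambda$.

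Under any $P'\sim P$,

$$G\le F(t|\boldsymbol x)\le G+\Pr(r=0|\boldsymbol x)\le G+\epsilon.$$

The monotonicity of $g$ therefore gives $g(h,v,F)\le E\hat g_v$ for both $v$. By (A.3),

$$R_{P'}(\tilde f_i)-CR_{P'}(f_j)\le B\,E_{i-1}s_{ij},$$

and the right side depends only on the observed law. Average over $i$, use the convexity of $R_{P'}$, and apply Lemma 1. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The upper bound in (ii) follows from Theorem 1. Take $\lambda$ of order $(\log M/n)^{1/2}$, $(\log M/n)^{1/3}$ and $1$ in settings (a), (b) and (c), respectively.

For the lower bounds, scale to $B=1$ and let outcomes and candidates take values in $\{0,1\}$. Clipping an estimator to $[0,1]$ does not increase its risk. With $h=1-f$ and $F=\Pr(y=0|\boldsymbol x)$, the conditional risk of $f$ is $\ell(h,F)$.

Let $O(G)$ be the law under which the outcome is seen to be $0$, seen to be $1$, or missing, with probabilities $G$, $1-\epsilon-G$ and $\epsilon$. If all missing outcomes equal $1-v$, then $F=G+\epsilon v$.

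*Part (i).* Use no covariates, the observed law $O(\tau-\epsilon\theta_*)$, and the two completions $v=1$ and $v=0$. Compare $\hat f$ with the candidate $1-v$, and average with weights $\theta_*$ and $1-\theta_*$. By (A.2) with $C'$ in place of $C$, the average gap is, for every $h$,

$$\sigma-C'\{\sigma-\epsilon\theta_*(1-\theta_*)\}=\sigma\{1-C'/C_\tau(\epsilon)\}.$$

From now on, $C=C_\tau(\epsilon)$, $\eta=\log M/n$ and $k=\lfloor\log_2M\rfloor$, so that $\log M\le2k$. Candidates are repeated when needed to bring their number to $M$.

*Parts (ii) and (iii) for $\epsilon>2\tau$.* Give each of $k$ covariate points mass $1/n$. Put the remaining mass on a point where $y$ and all candidates vanish. The candidates are the $2^k$ binary labellings of the $k$ points. Let $y$ follow a uniformly chosen labelling, with nothing missing.

The best candidate has risk zero. Each point is absent from the sample with probability $(1-1/n)^n\ge1/4$, and the average loss there is then at least $\tau/2$. The average risk is thus at least $k\tau/(8n)\ge\tau\eta/16$.

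*Parameters for $\epsilon\le2\tau$.* Let $\varsigma=0$ if $\epsilon<2\tau$, and $\varsigma=c\eta^{1/3}$ if $\epsilon=2\tau$, where $c>0$ is chosen below. Put

$$\theta=\tfrac12-\varsigma,\qquad G_*=\tau-\epsilon\theta,\qquad\Delta=(G_*\eta/2)^{1/2},\qquad e_0=\epsilon(\varsigma+\Delta/\epsilon)^2,$$

and $G_b=G_*+\Delta(b-\theta)$ for $b\in\{0,1\}$. For small $\eta$,

$$\Delta\le G_*/2,\qquad G_*\le1-\epsilon-G_*,\qquad\varsigma+\Delta/\epsilon\le1/4.$$

If $\epsilon<2\tau$, then $\Delta\asymp\eta^{1/2}$ and $e_0=O(\eta)$. If $\epsilon=2\tau$, then $\Delta=(c\epsilon/2)^{1/2}\eta^{2/3}$ and $e_0\sim\epsilon c^2\eta^{2/3}$. In both cases $\Delta\asymp\eta^\kappa$. Choosing first $c$ and then $c_0$ small ensures that $e_0\le e^{-4}\Delta/48$.

*Part (ii) for $\epsilon\le2\tau$.* Let $x$ be uniform on $\{1,\dots,k\}$, with all binary labellings as candidates. For $\boldsymbol b\in\{0,1\}^k$, let the observed law at $x$ be $O(G_{b_x})$. Then

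$$D_C(\hat f;P_{\boldsymbol b})\ge k^{-1}\sum_x\psi_{b_x}\{h(x)\},\qquad\psi_b(h)=\max_{v\in\{0,1\}}g(h,v,G_b+\epsilon v).$$

Apply (A.2) twice, using $(C-1)\sigma=C\epsilon/4$. With weight $(\tau-G_b)/\epsilon\in[0,1]$, $G=G_b$ and $e=\epsilon$, it gives $\psi_b\ge-Ce_0$. With weight $\theta$, $G=G_0$ and $e=\epsilon+\Delta$, it gives

$$\max(\psi_0,\psi_1)\ge C\{\Delta\theta(1-\theta)-\epsilon\varsigma^2\}\ge C(\Delta/6-e_0).$$

The two nonnegative functions $\psi_b+Ce_0$ therefore sum to at least $C\Delta/6$.

If two vectors $\boldsymbol b$ differ in one coordinate, the chi-squared bound shows that their sample laws have Kullback–Leibler divergence at most $(n/k)\,4\Delta^2/G_*\le4$. We use the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov (2009), Lemma 2.6). Averaging over $\boldsymbol b$, one coordinate at a time, gives

$$\max_{\boldsymbol b}E\,D_C(\hat f;P_{\boldsymbol b})\ge C(e^{-4}\Delta/24-e_0)\ge Ce^{-4}\Delta/48.$$

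*Part (iii) for $\epsilon\le2\tau$.* Let $\boldsymbol x$ have $M$ independent Bernoulli$(\theta)$ coordinates, and let $f_j=1-x_j$. Under $P_j$, the observed law at $\boldsymbol x$ is $O(G_{x_j})$ and missing outcomes equal $f_j(\boldsymbol x)$. Thus $F=\tau+(\epsilon+\Delta)(x_j-\theta)$, and (A.1) gives

$$R_{P_j}(\hat f)-CR_{P_j}(f_j)\ge C(\Delta/6-e_0)-2|a_j|,\qquad a_j=E_{\boldsymbol x}\{h(\boldsymbol x)(x_j-\theta)\}.$$

Bessel's inequality gives $\sum_ja_j^2\le1/16$. Let $\mathcal L_j$ be the likelihood ratio of the sample under $P_j$ with respect to the law that uses $O(G_*)$ at every $\boldsymbol x$. Under that reference law,

$$E\mathcal L_j^2\le\{1+\Delta^2/(2G_*)\}^n\le M^{1/4}.$$

By the Cauchy–Schwarz inequality, $M^{-1}\sum_jE_{P_j}|a_j|\le M^{-3/8}/4$. For $M\ge n^2$ this is $O(\eta^{3/4})=o(\Delta)$. Averaging over $j$, with $c_0$ small enough, completes the proof. ∎

*Proof of Corollary 1.* Round the coefficients towards zero to multiples of $A/(s_0n)$. This changes each risk by at most $A/n$ and leaves at most $K(3s_0pn)^{s_0}$ candidates. Apply Theorem 2(ii) with $B=4A$. ∎

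### A.4 Proof of Theorem 3

*Part (i).* Let $R^o(f)=E\,r\rho_\tau(y-f)$. By (C.1), $E(1-r)\phi(\boldsymbol x)\le\epsilon(1-\epsilon)^{-1}E\,r\phi(\boldsymbol x)$ for $\phi\ge0$. Also,

$$\rho_\tau(f_j-f)\le(\bar\tau/\tau)\rho_\tau(y-f_j)+\rho_\tau(y-f).$$

Inserting both facts in (2.1) gives

$$D_{C_\tau^{\rm av}(\epsilon)}(f;P)\le\{R^o(f)-\min_jR^o(f_j)\}/(1-\epsilon).$$

Loss differences between candidates lie in $[-B,B]$. The maximal inequality for $M$ sub-Gaussian averages bounds the expected numerator at $f=f_{\hat\jmath}$ by $B(2\log M/n)^{1/2}$.

*Part (ii).* Scale to $B=1$ and put $A=M/\tau$. Let $\boldsymbol x=(k,\xi)$ be uniform on $\{1,\dots,M\}\times\{-1,1\}$. Let $r$ be independent of $\boldsymbol x$, with $\Pr(r=0)=\epsilon$. The candidates are $f_j=A\xi-I(k=j)$.

Under $P_j$, respondents have $y=A\xi$ and nonrespondents have $y=f_j(\boldsymbol x)$. All the $P_j$ share one observed law, all candidate risks are positive, and $R_{P_j}(f_j)=\tau(1-\epsilon)/M$.

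Fix weights $\omega_1,\dots,\omega_M$ with sum $\Sigma$, and draw $j$ uniformly. The residual of the weighted average is

$$(1-\Sigma)A\xi+\omega_k-\chi,\qquad\chi=I(r=0,k=j).$$

Here $\chi$ is Bernoulli$(\epsilon/M)$ and independent of $(k,\xi)$. If $|1-\Sigma|\ge1/M$, averaging over $\xi$ shows that the mean loss is at least $\tau|1-\Sigma|A\ge1$. Otherwise, Jensen's inequality over $(k,\xi)$ bounds it below by

$$E\rho_\tau(\Sigma/M-\chi)\ge E\rho_\tau(1/M-\chi)-\frac1{M^2}\ge\frac{\tau+\epsilon\bar\tau}M-\frac2{M^2}.$$

The last bound thus holds in both cases. The weights have the same law under every $P_j$, so it holds for the expected risk under some $P_j$. Divide by $\tau(1-\epsilon)/M$.

*Part (iii).* Use the binary setting of A.3, with missing rate $\epsilon$ and $\Pr(y=0|r=1)=\tau-\iota$ for a small $\iota>0$. If $r$ is independent of $y$, the excess risk is at least $\iota h$, so $Eh\to0$.

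If instead all missing outcomes are $0$, the observed law is unchanged and $F=(1-\epsilon)(\tau-\iota)+\epsilon$. The lower limit of the risk ratio is then at least $\ell(0,F)/\ell(1,F)$. This tends to $C_\tau^{\rm av}(\epsilon)$ as $\iota\to0$. ∎

### A.5 Proof of Theorem 4

The output exists, because $\hat D_k\le B$ and $C_{n^2}\sqrt\eta\ge1$.

Let $\bar y$ be the projected outcome, let $\bar P$ be the corresponding law, and put $\bar D_k=D_{C_k}(\hat f_k;\bar P)$. For $f\in\mathcal J(\boldsymbol x)$,

$$\rho_\tau(y-f)=\rho_\tau(\bar y-f)+\rho_\tau(y-\bar y).$$

Hence (2.1) gives $D_{C_k}(\hat f_k;P)\le\bar D_k$.

The terms averaged in $\hat D_k$ lie in $[-C_kB,B]$. By Hoeffding's inequality and a union bound over $(j,k)$, with probability at least $1-\delta/2$ we have $|\hat D_k-\bar D_k|\le2C_kB\sqrt\eta$ for all $k$. This proves the second claim.

The first claim is trivial if $C_\tau(\epsilon_P)>1+n$. Otherwise, let $k$ be the least index with $C_k\ge C_\tau(\epsilon_P)$, so that $C_k\le C_\tau(\epsilon_P)+1/n$. Theorem 1(a), applied to $\bar P$, gives $\bar D_k\le8C_kB\sqrt\eta$ with probability at least $1-\delta/2$. On both events this index passes the test, so $\hat C\le C_k$. ∎

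### A.6 Proofs of Theorem 5 and Corollary 2

Fix $\boldsymbol x$ and $\theta\in[0,1]$, and use $C=C(\boldsymbol x)$ in $g$. Put

$$\phi_1(h,G)=g\{h,1,U(G)\},\qquad\phi_0(h,G)=g\{h,0,L(G)\}.$$

Both functions are affine in $h$, and concave and $C\Lambda$-Lipschitz in $G$.

*For each $G$, some $h$ makes both nonpositive.* If $L\ge\tau$, take $h=1$. If $U\le\tau$, take $h=0$. Otherwise, put $\theta'=(\tau-L)/(U-L)\in(0,1)$. By (A.2) and (3.1), $\theta'\phi_1+(1-\theta')\phi_0\le0$ for every $h$. We also have $\phi_1(1,G)\le0$ and $\phi_0(0,G)\le0$. So take $h=0$ if $\phi_1(0,G)\le0$, and a root of $\phi_1(\cdot,G)$ in $[0,1]$ if not.

*Affine majorants.* By the minimax theorem, a single $h$ satisfies $\theta\phi_1+(1-\theta)\phi_0\le0$ for all $G\in[0,1]$. Extend each $\phi_v(h,\cdot)$ concavely to $\mathbb R$, with slope $C\Lambda$ to the left of $0$ and slope $-C\Lambda$ to the right of $1$. The weighted sum is then maximized over $\mathbb R$ at some $G^*\in[0,1]$.

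Choose supergradients $a_v$ at $G^*$ with $\theta a_1+(1-\theta)a_0=0$, and put $A_v(G)=\phi_v(h,G^*)+a_v(G-G^*)$. Then

$$A_v\ge\phi_v\ \text{on }[0,1],\qquad\theta A_1+(1-\theta)A_0\le0\ \text{on }[0,\bar w],$$

$$|a_v|\le\bar C\Lambda,\qquad|A_v|\le2\bar C\Lambda\bar w\ \text{on }[0,\bar w].$$

These constraints define a nonempty compact set of triples $(h,A_0,A_1)$. They are measurable in $(\boldsymbol x,\theta)$ and continuous in the triple, so a measurable selection exists.

*The estimator.* Run Algorithm 1 with this selection at $\theta=\theta_i(t|\boldsymbol x)$, the predictor $\tilde f_i=\max_jf_j-\int_{\mathcal J}h\,dt$, and the scores

$$s_{ij}=B^{-1}\int_{\mathcal J(\boldsymbol x_i)}A_{v_j}\{r_iw(\boldsymbol x_i,y_i)I(y_i\le t)\}\,dt.$$

Then $\sum_j\Omega_{ij}s_{ij}\le0$. The monotonicity and Lipschitz bounds give

$$g\{h,v,F(t|\boldsymbol x)\}\le A_v\{G(t|\boldsymbol x)\}+\bar C\Lambda\zeta(\boldsymbol x).$$

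Since $A_v$ is affine, the theorem follows from (A.3), the convexity of the risk, and (A.4) with $\bar s=2\bar C\Lambda\bar w$. ∎

*Corollary 2(i).* Take $w=1$, $L=G$ and $U=\min\{G+\epsilon(\boldsymbol x),1\}$. Without the cap at one, the ratio in (3.1) is $\epsilon\theta(1-\theta)$, where $\theta=(\tau-G)/\epsilon\le\tau/\epsilon$. The cap can only lower the ratio, and it is inactive at the maximizer $\theta_*$. Now use (A.5).

*Corollary 2(ii).* Take $w=1/\hat\pi$ and $L=U=G$, and choose $G'=F$ in the definition of $\zeta$.

*Corollary 2(iii).* Take $w=1/\hat\pi$, and let $m=E(r/\hat\pi|\boldsymbol x)$. Then

$$aG\le F\le bG,\qquad a(m-G)\le1-F\le b(m-G).$$

For $G'=G/m$, both $|G-G'|$ and $|(m-G)-(1-G')|$ are at most $|m-1|$. This gives the bound on $\zeta$. Since $[L,U]\subset[aG,aG+1-a]$, we have $C_{a,b}\le C_\tau(1-a)<\infty$.

For the lower bound, take no covariates and $\hat\pi\equiv a$. Let $y\in\{0,1\}$ be seen as $0$ and $1$ with probabilities $aG$ and $a(1-G)$, where $L(G)<\tau<U(G)$. Both $F=L(G)$ and $F=U(G)$ are compatible with the ratio bounds, and $E(r/\hat\pi)=1$. By (A.2) with weight $\theta'$, the average gap at a constant $C'$ is

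$$\sigma-C'\{\sigma-(U-\tau)(\tau-L)/(U-L)\}.$$

If $C'<C_{a,b}$, this is positive for some $G$, and it does not depend on $n$.

Finally, the ratio in (3.1) equals $\{(U-\tau)^{-1}+(\tau-L)^{-1}\}^{-1}$, which is concave in $G$. For the median it is symmetric about $G=1/2$. Its maximum is therefore $\min(b-1,1-a)/4$. ∎

### A.7 Proof of Theorem 6

Let $C=1/(1-\epsilon)$, and let $\theta$ be the weighted distribution of the candidate predictions at $\boldsymbol x$. In each case we give a prediction and scores with three properties. The score of $f_j$ dominates the loss of the prediction minus $C$ times the loss of $f_j$. The weighted mean score has nonpositive conditional expectation. The scores are bounded by $1/\min(\epsilon,1-\epsilon)$ in absolute value. The upper bound then follows from (A.4), on averaging the $n$ predictions.

*Case (a).* For any law $\nu$ of the respondents, the mixture $\mu=\epsilon\nu+(1-\epsilon)\theta$ satisfies

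$$(1-\epsilon)\{d(\mu,\nu)-Cd(\theta,\nu)\}+\epsilon\,d(\mu,\theta)=\epsilon(1-\epsilon)\{d(\nu,\nu)+d(\theta,\theta)-2d(\nu,\theta)\}\le0.$$

The left side is affine in each of $\mu$ and $\nu$. By the minimax theorem, one $\mu$ makes it nonpositive for all $\nu$. Predict with this $\mu$, and use the score

$$r\{d(\mu,y)-Cd(f_j,y)\}+(1-r)\,d(\mu,f_j).$$

Domination follows from the triangle inequality. The weighted expected score is affine in $\Pr(r=0|\boldsymbol x)$, nonpositive at $\epsilon$ and nonnegative at $1$. It is therefore nonpositive on $[0,\epsilon]$.

For the lower bound, take as candidates two points at distance one. Split the respondents equally between them, and put all nonrespondents at one or at the other. Averaged over these two laws, every prediction has risk at least $1/2$. The best candidate has risk $(1-\epsilon)/2$.

*Case (b).* Predict the mean $\tilde f$ of $\theta$, and use the score

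$$r\{(y-\tilde f)^2-C(y-f_j)^2\}+(1-r)(\tilde f-f_j)^2/\epsilon.$$

Domination holds because the maximum over $y$ of the expression in braces is $(\tilde f-f_j)^2/\epsilon$. The weighted mean score is at most $\{(1-r)/\epsilon-Cr\}\operatorname{Var}(\theta)$, whose conditional expectation is nonpositive.

For the lower bound, take the candidates $0$ and $\epsilon$, and let all respondents have $y=0$. If all missing outcomes are $0$, a vanishing remainder forces $E\hat f^2\to0$. If all are $1$, the risk of the same estimator tends to $\epsilon$, while the candidate $\epsilon$ has risk $\epsilon(1-\epsilon)$. ∎

## References

Auricchio, G., Zhang, J. (2024). Facility location problem with aleatory agents. arXiv:2409.18817.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* **6**, 1–8.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM* **44**, 427–485.

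Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* **66**, 321–352.

Dominitz, J., Manski, C. F. (2017). More data or better data? A statistical decision problem. *Review of Economic Studies* **84**, 1583–1605.

Ehm, W., Gneiting, T., Jordan, A., Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society: Series B* **78**, 505–562.

Kallus, N., Zhou, A. (2021). Minimax-optimal policy learning under unobserved confounding. *Management Science* **67**, 2870–2890.

Lee, D., Noarov, G., Pai, M., Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *Advances in Neural Information Processing Systems* **35**.

Lu, X., Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics* **188**, 40–58.

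Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics* **139**, 105–115.

Sahoo, R., Lei, L., Wager, S. (2022). Learning from a biased sample. arXiv:2209.01754.

Shan, K., Yang, Y. (2009). Combining regression quantile estimators. *Statistica Sinica* **19**, 1171–1191.

Stock, J. H., Watson, M. W. (2004). Combination forecasts of output growth in a seven-country data set. *Journal of Forecasting* **23**, 405–430.

Stoye, J. (2007). Minimax regret treatment choice with finite samples and missing outcome data. *Proceedings of the 5th International Symposium on Imprecise Probability: Theories and Applications*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences* **56**, 153–173.

Wang, M., Zhang, X., Wan, A. T. K., You, K., Zou, G. (2023). Jackknife model averaging for high-dimensional quantile regression. *Biometrics* **79**, 178–189.

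Xiong, W., Deng, D., Wang, D. (2025). Semiparametric model averaging for high-dimensional quantile regression with nonignorable nonresponse. arXiv:2509.00464.

Xiong, W., Deng, D., Zhang, W., Wang, D. (to appear). Adaptive estimation for high-dimensional quantile regression with misspecification and nonresponse. *Statistica Sinica*, doi:10.5705/ss.202024.0351.
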